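# Worst-Case Optimal Redistribution for the Information Diffusion Mechanism on All Large Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An owner who seeks no profit allocates one item in a social network, where agents take part only if they are invited. Zhang, Zhao and Chen, and later Gu et al., gave truthful mechanisms that return part of the payments to the agents. Their asymptotic budget balance depends on the shape of the network, and on some arbitrarily large networks they return nothing. We remove this dependence and find the optimal rate. Our mechanism is deterministic, individually rational, incentive compatible and free of deficit, and it uses the allocation of the information diffusion mechanism (IDM). On every directed network with $n\ge n_0$ agents, where $n_0$ is a very large absolute constant, the owner keeps at most a fraction $(n-1)/(2^{n-1}-1)$ of IDM's revenue. On each such network, no incentive compatible non-deficit mechanism with the same allocation has a smaller worst-case fraction.

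## 1 Introduction

A public body that gives away a resource wants it to reach someone who values it highly. An auction finds such a person, but it also collects money that the owner would prefer to leave with the participants. A redistribution mechanism returns this money without disturbing incentives.

For one item and a fixed set of $n$ bidders, the problem is well understood. The mechanism of Bailey [1] and Cavallo [2] keeps at most a fraction $2/n$ of the second-price revenue. Guo and Conitzer [5] and Moulin [9] showed that the best worst-case fraction under efficient allocation is $(n-1)/(2^{n-1}-1)$.

In a social network, the agents also decide who takes part. An agent may withhold an invitation to exclude a competitor, or to share the rebates with fewer people. Zhang, Zhao and Chen [12] introduced this problem and proposed the network-based redistribution mechanism (NRM). Their main result states that NRM is individually rational, incentive compatible, non-deficit, asymptotically budget-balanced, and at least as efficient as Cavallo's mechanism among the owner's neighbours. The proof of budget balance, however, needs the two subtrees with the highest bids to hold a vanishing fraction of the agents.

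The closest later work is the framework NRMF of Gu, Zhang, Zhao and Zhao [4]. It adds rebates to diffusion auctions such as IDM [8] and its relatives [7]. Its surplus tends to zero if every subtree of the dominator tree holds a vanishing fraction of the agents. With $m$ branches of asymptotically equal size and bids at most $\bar v$, its limiting guarantee is $2\bar v/m$. Another line of work uses randomization to improve welfare [13], whereas our subject is the surplus.

We use several known ideas. Basing a rebate on the revenue without the recipient's bid comes from [1, 2], and organizing rebates by branches comes from [12, 4]. Breadth-first orders appear in diffusion auctions, for example in [13]. Our lower bound is an alternating-sum argument in the manner of Walker [11], and one of our rules resembles Kelly's proportional betting [6].

We make three contributions. First, we give a mechanism that has all five properties above, with no assumption on how the network grows, and is at least as efficient as NRM. Second, once $n\ge n_0$, it meets the bound of Guo, Conitzer and Moulin on every network. Third, we determine the exact optimal fraction for IDM's allocation on each such network, and this one mechanism attains it on all of them. Like the guarantees of [12, 4], the budget guarantee is asymptotic. Our $n_0$ is far beyond practical sizes, and below it we pay no rebates.

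Section 2 sets up the model, and Section 3 shows the limits of the existing mechanisms. Sections 4 and 5 treat networks with and without a large branch. Section 6 combines the two cases and proves optimality, and Section 7 concludes.

## 2 Preliminaries

The owner $o$ has a fixed set of neighbours. Each agent $i$ has an integer ID, a private valuation $v_i\ge0$ and a private set $r_i$ of other agents whom she can invite. She reports a bid $\hat v_i\ge 0$ and invites a set $\hat r_i\subseteq r_i$. The reports generate a finite directed *network* $G$. It consists of $o$, the set $V$ of agents reachable from $o$, and one edge per invitation. Let $n=|V|$.

A mechanism gives the item to at most one agent of $V$ and charges each $i\in V$ a payment $p_i$. The utility of $i$ is $v_i-p_i$ if she wins and $-p_i$ otherwise. The *surplus* is $S=\sum_ip_i$.

**Definition 2.1.** A mechanism is

- *individually rational* (IR) if bidding $v_i$ gives non-negative utility, whatever $i$'s invitations and the other reports are;
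- *incentive compatible* (IC) if reporting $(v_i,r_i)$ is a dominant strategy;
- *non-deficit* (ND) if $S\ge0$ always;
- *asymptotically budget-balanced* (ABB) if $S\to0$ along every sequence of profiles with bounded bids and $n\to\infty$.

### Branches

Agent $i$ *dominates* $j$ if every path from $o$ to $j$ contains $i$. Let $V_i$ be the set of agents dominated by $i$, including $i$. A *root* is an agent $u$ dominated by no other agent, and $V_u$ is its *branch*. The branches partition $V$. Let $m$ be their number, and let $s_k$ be the size of the branch containing $k$.

Every neighbour of $o$ is a root. We assume that $o$ has at least two neighbours, and we fix two of them, $a$ and $b$. With only one neighbour, IDM has no revenue to return.

A *$k$-cut* of $G$ is a network $G'$ obtained by deleting at least one edge leaving agent $k$ and discarding the agents who become unreachable. Primed symbols refer to $G'$, and $X'=X\cap V'$.

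**Lemma 2.2.** Let $B$ be the branch of $k$, let $u$ be its root, and let $G'$ be a $k$-cut.

1. Every edge entering $B$ ends at $u$, and all of $B$ is reachable from $u$ inside $B$.
2. All agents outside $B$ remain in $G'$. The set $B\cap V'$ is a branch of $G'$ with root $u$, and every other branch of $G'$ is a union of branches of $G$.

*Proof.* The agents outside $B$ are exactly those reachable by a path avoiding $u$, and such a path avoids all of $B$. So edges enter $B$ only at $u$, and a simple path that leaves $B$ cannot return. This gives (1).

Paths avoiding $B$ and simple paths ending at $u$ use no edge leaving $k$, so they all survive. Hence $u$ remains a root, and the agents outside $B$ remain reachable without $u$. Deleting edges preserves domination among surviving agents, which gives (2). ∎

For $X\subseteq V$, let $R(X)=1$ if $X$ meets at least two branches, and $R(X)=0$ otherwise. The function $R$ is monotone in $X$. By Lemma 2.2, $R'(X')\le R(X)$ for every cut.

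### The information diffusion mechanism

Let $q_i$ be the highest bid outside $V_i$. Let $z_1,\dots,z_l$ be the dominators of the highest bidder $z_l$, in order from the owner, with ties between bids broken by ID. IDM [8] gives the item to the first $z_j$ such that $j=l$ or $\hat v_{z_j}=q_{z_{j+1}}$. She pays $q_{z_j}$, and each earlier $z_i$ receives $q_{z_{i+1}}-q_{z_i}$.

IDM is IR and IC [8, Theorem 2]. We recall the reason in our notation. Agent $i$ cannot affect $q_i$. Nor can she affect whether an agent before her on her own dominator chain passes the winning test, in which case her utility is $0$. Otherwise, consider the maximal sets $V_j\subsetneq V_i$ under full invitation. Let $q_i^*$ be the second largest of their highest bids, or $0$ if there are fewer than two such sets. Withholding invitations only shrinks or merges these sets. Thus every report gives her at most $\max(0,v_i-q_i,q_i^*-q_i)$, and the truthful report gives exactly this amount.

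The revenue of IDM is $q_{z_1}$, the second largest of the branches' highest bids. With $X_\tau=\{i:\hat v_i>\tau\}$, it equals

$$\mathrm{Rev}=\int_0^\infty R(X_\tau)\,d\tau .$$

This formula lets us design rebates for bids in $\{0,1\}$ and then integrate.

### Sharing rules

For a function $f$ on subsets of $V$, put $D_kf(X)=f(X\setminus k)$. Call $f$ *admissible for $k$* if $f=D_kf$ and $f(X)=0$ whenever $R(X\setminus k)=0$.

**Definition 2.3.** A *sharing rule* assigns to each network and each of its agents $k$ a function $h_k\ge0$, admissible for $k$, such that $h_k(X)\ge h'_k(X')$ for all $X$ and all $k$-cuts. Its *leftover* is $L=R-\sum_kh_k$.

**Lemma 2.4.** Given a sharing rule, run IDM and pay each agent $k$ the rebate $\int_0^\infty h_k(X_\tau)\,d\tau$. This mechanism is IR and IC, and $S=\int_0^\infty L(X_\tau)\,d\tau$.

*Proof.* The rebate is non-negative, and it is finite because $h_k(\emptyset)=0$. It does not depend on $k$'s bid, and it is largest when she invites all her neighbours. Adding it to her utility under IDM therefore preserves IR and IC. Subtracting the rebates from $\mathrm{Rev}$ gives $S$. ∎

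Below, "large" means larger than an absolute constant, and all constants in $O(\cdot)$ are absolute.

## 3 Existing Mechanisms in Large Networks

The assumptions on network shape in [12, 4] cannot be dropped for those mechanisms.

**Proposition 3.1.** Let $G$ be a tree in which $a$ and $b$ bid $1$ and all other agents bid $0$, so that $\mathrm{Rev}=1$. Both NRM and NRMF applied to IDM have surplus $(s_a+s_b)/n$.

*Proof.* In both mechanisms, one of $a,b$ wins at price $1$. Both then return to each branch $B$ the fraction $|B|/n$ of the price that would arise without $B$. That price is $0$ for the branches of $a$ and $b$, and $1$ for every other branch. ∎

Thus both mechanisms keep at least a fraction $2/n$ in the worst case on every tree. If the tree has only two branches, they keep everything, however large $n$ is.

## 4 Redistribution with a Large Branch

Call $G$ *skewed* if some branch has more than $n^{1/8}$ agents, and *flat* otherwise. In a skewed network, the *leading branch* $B$ is the largest one, with ties going to the branch containing the smallest ID. Its agents are *members*, and all other agents are *outsiders*. We let the members absorb almost all the money.

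Number the members $1,\dots,s$ by breadth-first search inside $B$ from its root $u$, scanning neighbours by ID. Let $d_k$ be the number of members first discovered by $k$, so that $\sum_kd_k=s-1$. In a $k$-cut, the search is unchanged until $k$'s edges are scanned. Hence:

> (★) In a $k$-cut, members $1,\dots,k$ survive in the same positions, $d_1,\dots,d_{k-1}$ are unchanged, and $d'_k\le d_k$. If $d'_k=d_k$, then the whole search is unchanged and $V'=V$.

We define the rule separately for each $Y\subseteq V\setminus B$, on the sets $X$ with $X\setminus B=Y$. Write $x_i$ for the indicator of $i\in X$, and put $N_I=\prod_{i\in I}(1-x_i)$ for $I\subseteq B$. On these sets,

$$R=\mathbf 1[Y\ne\emptyset]-\beta N_B,\qquad \beta=\mathbf 1[Y\neq\emptyset]-R(Y)\in\{0,1\}. \tag{1}$$

A member may influence $R(Y)$ through her edges leaving $B$. One bit records this influence. By Menger's theorem [3], $R(Y)=1$ exactly when there are two paths from $o$ to $Y$ that share only $o$. Delete $B\setminus u$, and replace the edges leaving $u$ by copies of the edges from $k$ to $V\setminus B$. Set $e_k=1$ if two such paths exist in the resulting graph, and $e_k=0$ otherwise.

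By Lemma 2.2(1), at most one of two such paths in $G$ visits $B$. It visits only once, and it can be routed inside $B$ to any member. Therefore

$$R(Y)=\max_{k\in B}e_k. \tag{2}$$

A $k$-cut can only lower $e_k$, and it leaves the bits of the other surviving members unchanged.

Let $\deg_k$ be the out-degree of $k$, and let $\varphi(d)=2-1/(d+1)$. Define the base weights

$$\omega_k=\begin{cases}10^{-4}k^{-2}\varphi(\deg_k)&\text{for the member in position }k,\\ (n-s_k)^{-6}\varphi(\deg_k)&\text{for an outsider }k.\end{cases}$$

An outsider has $s_k\le n/2$, so her weight lies in $[n^{-6},128n^{-6}]$. For large $n$, all weights together sum to at most $1/800$. In any $k$-cut we have $\deg'_k<\deg_k$ and $\deg'_k<n'$, so

$$\varphi(\deg_k)-\varphi(\deg'_k)\ge \frac1{2n'^2}. \tag{3}$$

> **Queue Rule**
>
> 1. Give each outsider $g_j=\omega_jD_jR$.
> 2. Set $W_0=M_0=1/400$ and $\Phi_0=-\sum_{j\in V}\omega_jD_jR$.
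> 3. For $k=1,\dots,s$:
>    - Set $\ell_k=\min(d_k,2)+e_k$ and $\alpha_k=(3+\ell_k)W_{k-1}/12$.
>    - Set $t_k=\min(W_{k-1}/48,\ M_{k-1}/1600)$ if $d_k\le1$, and $t_k=0$ otherwise. Set $\eta_k=t_k/M_{k-1}$.
>    - Give member $k$ the amount $g_k=(\omega_k+\alpha_k)D_kR+\eta_kD_k\Phi_{k-1}$.
>    - Set $\Phi_k=(1-\eta_kD_k)\Phi_{k-1}+\alpha_k(R-D_kR)$.
>    - Set $W_k=W_{k-1}-\alpha_k+399t_k$ and $M_k=M_{k-1}-t_k$.

The function $\Phi_k$ is the current budget error, and $399M_k$ is a reserve held against it. A member with $d_k\le 1$ absorbs part of the error. She might be able to manipulate that part, so the account $W$ pays a share $\alpha_k$ that rewards invitations by more than manipulation could gain. Each reduction of the error frees some of the reserve, which refills the account.

For example, suppose that $B$ is a path. Then $\eta_k=1/1600$ at every step, and the error bound shrinks geometrically. In general, a long run of members with $d_k\ge2$ nearly empties the account. The next lemma shows that it recovers fast enough.

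**Lemma 4.1.** In a large skewed network, each $g_k$ is admissible for $k$, and $g_k\ge\omega_kD_kR$. Moreover,

$$0\le R-\sum_{k\in V}g_k\le 2e^{-s/6400}R .$$

*Proof.* **The account.** We have $W_{k-1}/4\le\alpha_k\le W_{k-1}/2$. By induction, $0<W_k\le M_k$, because $W_k\ge W_{k-1}/2$ and

$$W_k\le\tfrac34M_{k-1}+399t_k=M_k-\tfrac14M_{k-1}+400t_k\le M_k .$$

It follows that $\alpha_k\le M_{k-1}/2\le M_k$.

Every step multiplies the ratio $W/M$ by at least $1/2$. A step with $t_k=W_{k-1}/48$ multiplies it by at least $8$. The ratio starts at $1$ and never exceeds $1$, so at most $s/4$ steps are of this second kind. At least $s/2$ members have $d_k\le1$. Hence at least $s/4$ steps have $\eta_k=1/1600$. Since $M_k=(1-\eta_k)M_{k-1}$, we get $M_s\le e^{-s/6400}/400$.

**The error.** Put $T_{j,k}=\prod_{j<i\le k}(1-\eta_iD_i)$. Unrolling the recursion gives

$$\Phi_k=T_{0,k}\Phi_0+\sum_{j=1}^k\alpha_jT_{j,k}(R-D_jR). \tag{4}$$

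Consider the action of $1-\eta_iD_i$ on a product $N_I$. If $i\notin I$, it multiplies the product by $1-\eta_i$. If $i\in I$, it replaces the factor $1-x_i$ by $1-\eta_i-x_i$, whose absolute value is at most $1-\eta_i$. Thus $|T_{j,k}N_I|\le M_k/M_j$.

By (1), each $D_jR$ is a signed sum of at most two products $N_I$. For an outsider $j$, this follows from (1) applied to $Y\setminus j$. Hence

$$|T_{0,k}D_jR|\le 2M_k/M_0\le2\qquad(j\in V), \tag{5}$$

and so $|T_{0,k}\Phi_0|\le M_k$.

For a member $j$, we have $R-D_jR=\beta x_jN_{\{1,\dots,j-1\}}N_{\{j+1,\dots,s\}}$, and $T_{j,k}$ acts only on the last factor. The $j$th summand in (4) therefore vanishes unless $j$ is the first member in $X$. In that case its absolute value is at most $\alpha_jM_k/M_j\le M_k$. Altogether,

$$|\Phi_k|\le2M_k,\qquad |\eta_kD_k\Phi_{k-1}|\le2t_k\le W_{k-1}/24 . \tag{6}$$

**The shares.** The coefficients of the rule do not depend on $X\cap B$, and $\Phi_k(X)$ is a linear combination of values of $R$ on subsets of $X$. So $\Phi_k$ vanishes where $R$ does, and each $g_k$ is admissible. By (6) and $\alpha_k\ge W_{k-1}/4$, we have $g_k\ge\omega_kD_kR$.

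The sum $W_k+399M_k$ starts at $1$ and falls by $\alpha_k$ at step $k$. Summing the recursion for $\Phi_k$ gives

$$R-\sum_{k\in V}g_k=(W_s+399M_s)R+\Phi_s .$$

This lies between $397M_sR$ and $402M_sR$, which proves the lemma. ∎

Next we show that a member strictly loses by withholding an invitation.

**Lemma 4.2.** Let $G'$ be a $k$-cut of $G$ with $n'$ large. Suppose that both networks are skewed and that $k$ is a member in both. If $R'(X'\setminus k)=1$, then $g_k(X)-g'_k(X')\ge n'^{-5}$.

*Proof.* We also have $R(X\setminus k)=1$. By Lemma 2.2, the set $Y$ is the same in both networks. By (★), so are $k$'s position, $W_{k-1}$ and $M_{k-1}$. Neither summand of $\ell_k$ can increase. By (3),

$$\Delta:=\omega_k-\omega'_k\ge 10^{-4}/(2n'^4).$$

If $\ell'_k<\ell_k$, then $\alpha_k-\alpha'_k\ge W_{k-1}/12$. By (6), this covers the error terms in both networks, so $g_k-g'_k\ge\Delta$.

If $\ell'_k=\ell_k$ and $d_k\ge2$, then $d'_k\ge2$. Both error terms vanish, so $g_k-g'_k=\Delta$.

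Finally, let $\ell'_k=\ell_k$ and $d_k\le1$. Then $d'_k=d_k$ and $e'_k=e_k$. By (★), $V'=V$, and all $d_i,e_i,\alpha_i,\eta_i$ are unchanged. By (1) and (2), $R$ and $R'$ agree on the sets with outside part $Y$. Thus (4) gives

$$\Phi_{k-1}-\Phi'_{k-1}=T_{0,k-1}(\Phi_0-\Phi'_0).$$

Only the terms of $k$ and of the outsiders can differ between $\Phi_0$ and $\Phi_0'$. By (5), the displayed difference has absolute value at most $2\Delta+512n^{-5}$. Since $\eta_k\le1/1600$, we get $g_k-g'_k\ge\Delta/2-n^{-5}$.

In all three cases, the difference is at least $n'^{-5}$ for large $n'$. ∎

## 5 Redistribution with Small Branches

In a flat network, no agent can exclude many others. She may, however, merge other branches by withholding invitations, and so change which bids determine the revenue. We choose weights under which every such merger costs her more than it can bring.

Put

$$\delta=n^{-1/4},\qquad w_k=1-\frac{1-\delta}{s_k},\qquad Q=\sum_kw_k=n-(1-\delta)m .$$

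Then $\delta\le w_k\le1$ and $n^{3/4}\le Q\le n$.

An agent $j$ is a *pivot* of $X$ if $R(X)=1$ and $R(X\setminus j)=0$. Equivalently, $X$ meets exactly two branches, and $j$ is its only element in one of them. Let $P(X)\le2$ be the total weight of the pivots of $X$.

> **Weighted Rule**
>
> 1. Set $f_k(X)=\dfrac{w_k\,R(X\setminus k)}{Q-P(X\setminus k)}$.
> 2. Set $E=R-\sum_kf_k$.
> 3. Give agent $k$ the amount $g_k=f_k+\frac1nD_kE$.

For example, on a star with $X=\{a,b\}$, every other agent has $f_k=1/(n-2)$. Step 1 then returns the whole unit, whereas Cavallo's mechanism keeps $2/n$.

The rule depends on $G$ only through the partition of $V$ into branches. Each $g_k$ is admissible, since $E$ vanishes where $R$ does.

**Lemma 5.1.** In a large flat network, $g_k=f_k+O(n^{-5/2})$ and $R-\sum_kg_k=O(n^{-5/2})$.

*Proof.* Let $R(X)=1$. The agents who are not pivots of $X$ have total weight $Q-P(X)$, so

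$$E(X)=\sum_{k\in X\text{ not a pivot}}w_k\left(\frac1{Q-P(X)}-\frac1{Q-P(X\setminus k)}\right).$$

A term is non-zero only if $X$ meets at most three branches and has at most two elements in $k$'s branch. There are at most six such terms. Hence $|E|\le12/(Q-2)^2=O(n^{-3/2})$, which gives the first claim.

The formula also shows that $E(X)$ depends only on the numbers $\min(|X\cap B|,3)$ over the branches $B$, and that it vanishes if $X$ meets four or more branches. So $E(X)\ne E(X\setminus k)$ is possible only if $k\in X$, the set $X$ meets at most four branches, and it has at most three elements in $k$'s branch. At most twelve agents qualify. Therefore

$$R-\sum_kg_k=\frac1n\sum_k(E-D_kE)=O(n^{-5/2}).\qquad∎$$

**Lemma 5.2.** Let $G'$ be a $k$-cut of $G$. Suppose that both networks are large and flat, and that their collections of branches differ. If $R'(X'\setminus k)=1$, then $f_k(X)-f'_k(X')\ge\frac12n^{-19/8}$.

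*Proof.* By admissibility, we may assume $k\notin X$.

**Case $V'=V$.** By Lemma 2.2, $w'_k=w_k$ and $\mu:=m-m'\ge1$. Also $Q'-Q=(1-\delta)\mu$.

Suppose that $X$ meets exactly two branches of $G$. Then it has the same pivots in $G'$, and they lie in distinct branches of $G'$. At most $\mu$ of them are in an enlarged branch. As $G'$ is flat, each of those gains weight at most $(1-\delta)(1-n^{-1/8})$. So the denominator $Q-P(X)$ grows by at least $(1-\delta)n^{-1/8}$.

Suppose instead that $X$ meets at least three branches of $G$. Then it has no pivot in $G$. It has at most one in $G'$, because two pivots would force $|X|=2$. That pivot has weight at most $1-(1-\delta)n^{-1/8}$. So the denominator grows by at least $(1-\delta)n^{-1/8}-\delta$.

Either way, the growth is at least $\frac12n^{-1/8}$. Both denominators are at most $n$, and $w_k\ge\delta$. Hence $f_k-f'_k\ge\frac12\delta n^{-1/8}n^{-2}=\frac12n^{-19/8}$.

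**Case $V'\ne V$.** Here $s'_k<s_k\le n^{1/8}$ and $n'\ge n-n^{1/8}$. Thus $0\le\delta'-\delta=O(n^{-9/8})$, and

$$w_k-w'_k\ge\frac{1-\delta}{s_k^2}-(\delta'-\delta)\ge\tfrac12n^{-1/4}.$$

Since $m'\le m$, we have $Q'\ge Q-n^{1/8}$. It follows that

$$f'_k\le\frac{w'_k}{Q-n^{1/8}-2}=\frac{w'_k+O(n^{-5/8})}{Q}.$$

Together with $f_k\ge w_k/Q$, this gives $f_k-f'_k\ge\frac14n^{-5/4}$, which is more than required. ∎

## 6 Redistribution Mechanism in All Graphs

In both rules, the budget error is much smaller than the margins in Lemmas 4.2 and 5.2. We use this room to correct the error as far as possible.

There is one obstruction. Write $\chi(f)=\sum_{X\subseteq V}(-1)^{|X|}f(X)$. If $f=D_kf$ for some $k$, then $\chi(f)=0$. On the other hand, the sets with $R=0$ are the empty set and the non-empty subsets of single branches, so $\chi(R)=m-1$.

Let $R_{\rm ev}(X)=R(X)\,\mathbf 1[\,|X|\text{ is even}\,]$, and define

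$$\varepsilon(G)=\frac{\chi(R)}{\chi(R_{\rm ev})}=\frac{m-1}{2^{n-1}-1-\sum_{B}\left(2^{|B|-1}-1\right)},$$

where $B$ ranges over the branches. The sum is at most $2^{n-m}-1$, and $y/(1-2^{-y})$ increases for $y>0$. Therefore

$$\varepsilon(G)\le\frac{m-1}{2^{n-1}(1-2^{1-m})}\le\frac{n-1}{2^{n-1}-1}. \tag{7}$$

**Lemma 6.1.** Suppose that $F$ vanishes where $R$ does, $|F|\le K$ and $\chi(F)=0$. Then $F=\sum_kc_k$, where each $c_k$ is admissible for $k$ and $|c_k|\le4K$. The functions $c_k$ depend only on $F$, $V$, $a$ and $b$.

*Proof.* Take $c_a=D_aF$ and $c_b=D_b(F-D_aF)$. Both are admissible because $R$ is monotone. The remainder $H=(1-D_b)(1-D_a)F$ satisfies $|H|\le4K$, and it vanishes unless $a,b\in X$.

Process the other agents in order of ID. For agent $k$, set

$$c_k(X)=\tfrac12\bigl(H(X\cup k)+H(X\setminus k)\bigr),$$

and replace $H$ by $H-c_k$. The function $c_k$ is admissible, since it vanishes unless $a,b\in X$. The new $H$ is still bounded by $4K$ and still vanishes unless $a,b\in X$. It changes sign when $k$, or any agent processed earlier in this loop, is added or removed.

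At the end, $H$ is a constant multiple of $(-1)^{|X|}$ on the sets containing $a$ and $b$. Since $\chi(H)=\chi(F)=0$, the constant is zero. ∎

Fix an absolute constant $n_0$ large enough for the estimates of Sections 4 and 5 and those below.

> **Branch-based Redistribution Mechanism (BRM)**
>
> 1. Run IDM on the reports. If $n<n_0$, set every $h_k=0$ and stop.
> 2. Compute $g$ by the Queue Rule if $G$ is skewed, and by the Weighted Rule if $G$ is flat.
> 3. Apply Lemma 6.1 to $F=R-\sum_kg_k-\varepsilon(G)R_{\rm ev}$, and set $h_k=g_k+c_k$.
> 4. Pay each agent $k$ the rebate $\int_0^\infty h_k(X_\tau)\,d\tau$.

Step 3 is valid because each $g_k$ is admissible, so $F$ vanishes where $R$ does and $\chi(F)=\chi(R)-\varepsilon(G)\chi(R_{\rm ev})=0$.

### 6.1 Properties of BRM

**Theorem 6.2.** BRM is IR, IC and ND on all networks. On every reported network $G$ with $n\ge n_0$ agents, and for all bids,

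$$S\le\varepsilon(G)\,\mathrm{Rev}\le\frac{n-1}{2^{n-1}-1}\,\mathrm{Rev}.$$

In particular, BRM is ABB.

*Proof.* The leftover is $R$ if $n<n_0$, and $\varepsilon(G)R_{\rm ev}$ otherwise. By Lemma 2.4 and (7), it suffices to show that $h$ is a sharing rule. Each $h_k$ is admissible by construction.

Let $n\ge n_0$. In a skewed network, Lemmas 4.1 and 6.1 give

$$|c_k|\le8e^{-n^{1/8}/6400}+4\varepsilon(G)\le n^{-9}.$$

In a flat network, Lemmas 5.1 and 6.1 give $h_k=f_k+O(n^{-5/2})$, and $h_k$ depends only on the collection of branches. Consequently, the following bounds hold whenever $R(X\setminus k)=1$.

| Role of $k$ | Bounds on $h_k(X)$ |
|---|---|
| member in position $k$ | $h_k\ge\frac12\,10^{-4}k^{-2}$ |
| agent of a flat network | $\frac12n^{-5/4}\le h_k\le2n^{-3/4}$ |
| outsider | $\frac12n^{-6}\le h_k\le129n^{-6}$ |

In particular, $h_k\ge0$.

Now let $G'$ be a $k$-cut. We must show $h_k(X)\ge h'_k(X')$. We may assume $n'\ge n_0$ and $R'(X'\setminus k)=1$, since otherwise the right side is zero. We distinguish the three roles of $k$ in $G$.

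**Agent $k$ is a member.** By (★), her position is at most $s'_k$.

- If she is a member in $G'$, Lemma 4.2 gives $h_k-h'_k\ge n'^{-5}-2n'^{-9}>0$.
- If $G'$ is flat, her position is at most $n'^{1/8}$. So $h_k\ge\frac1210^{-4}n'^{-1/4}\ge2n'^{-3/4}\ge h'_k$.
- If she is an outsider in $G'$, then $h_k\ge\frac1210^{-4}n'^{-2}\ge129n'^{-6}\ge h'_k$.

**The network $G$ is flat.** We have $s'_k=s_k-(n-n')\le n^{1/8}-(n-n')\le n'^{1/8}$. So $k$ cannot be a member in $G'$.

- If $G'$ is flat with the same branches, then $h_k=h'_k$.
- If $G'$ is flat with different branches, Lemma 5.2 and $n'\ge n/2$ give $h_k-h'_k\ge\frac12n^{-19/8}-O(n^{-5/2})>0$.
- If she is an outsider in $G'$, then $h_k\ge\frac12n^{-5/4}\ge129(n/2)^{-6}\ge h'_k$.

**Agent $k$ is an outsider.** By Lemma 2.2, the leading branch of $G$ lies inside a branch of $G'$ other than $k$'s. So $G'$ is skewed. Her own branch does not grow. It can tie with that branch only if both are unchanged, and then it loses the tie as before. Hence she is still an outsider.

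Moreover, $n'-s'_k=n-s_k$, so (3) gives $\omega_k-\omega'_k\ge\frac12n'^{-8}$. Therefore $h_k-h'_k\ge\frac12n'^{-8}-2n'^{-9}>0$. ∎

Consider again the example of Proposition 3.1 with two branches, where NRM and NRMF keep the whole unit. For $n\ge n_0$, inequality (7) shows that BRM keeps at most $2^{2-n}$. This gain costs no efficiency.

**Theorem 6.3.** The winning bid under BRM is at least the highest bid among the owner's neighbours. It is also at least the winning bid under NRM, when both break ties in the same way.

*Proof.* BRM's winner $z_j$ bids at least $q_{z_j}$, the highest bid outside $V_{z_j}$. Every other neighbour of the owner lies outside $V_{z_j}$, and so do $z_1,\dots,z_{j-1}$. NRM gives the item to the first $z_i$ who bids at least $q_{z_i}$ [12, Algorithm 1]. Hence its winner is one of $z_1,\dots,z_j$. ∎

The correction in Lemma 6.1 averages over exponentially many sets. It is needed only for the optimal rate.

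**Corollary 6.4.** There is an IR, IC and ND mechanism with IDM's allocation that uses polynomially many real arithmetic operations, including roots, and has $S=O(n^{-5/2})\,\mathrm{Rev}$ uniformly over all networks.

*Proof.* Replace step 3 of BRM, enlarging $n_0$ if necessary. In a skewed network, take $h_k=g_k$. In a flat network, take $h_k=g_k-\kappa n^{-7/2}D_kR$, where $\kappa$ is twice the constant in the second bound of Lemma 5.1.

When $R(X)=1$, at least $n-2$ agents have $D_kR(X)=1$. By Lemmas 4.1 and 5.1, the leftover therefore lies between $0$ and $O(n^{-5/2})R$. The estimates on $h$ in the proof of Theorem 6.2 still hold, so $h$ is a sharing rule. Networks with $n<n_0$ affect only the constant.

There are at most $n+1$ distinct sets $X_\tau$. On each, the Weighted Rule is evaluated directly, and the Queue Rule is evaluated through (4) as a sum of explicit products. ∎

### 6.2 Budget Impossibility

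The fraction $\varepsilon(G)$ cannot be lowered on any network. The proof uses only the incentives to bid truthfully, so this holds even if the network is known to the owner.

**Proposition 6.5.** Fix any network $G$. If an IC and ND mechanism with IDM's allocation satisfies $S\le\gamma\,\mathrm{Rev}$ for all bids on $G$, then $\gamma\ge\varepsilon(G)$.

*Proof.* We use payoff equivalence [10]: if two truthful mechanisms have the same allocation, the difference between an agent's payments in them does not depend on her own bid.

Let $S(X)$ be the surplus when the agents in $X$ bid $1$ and all others bid $0$. Comparing with IDM, $R-S$ is a sum of functions, each independent of one agent. Hence $\chi(S)=\chi(R)$. Since $0\le S\le\gamma R$,

$$\chi(R)=\chi(S)\le\sum_{|X|\text{ even}}S(X)\le\gamma\,\chi(R_{\rm ev}).\qquad∎$$

On a star, any mechanism at least as efficient as Cavallo's gives the item to a highest bidder. The same proof, with second-price payments, then recovers the lower bound $(n-1)/(2^{n-1}-1)$ of [5, 9]. So, as a function of $n$ alone, the bound of Theorem 6.2 is also optimal among all IC and ND mechanisms that meet the efficiency requirement of [12].

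## 7 Conclusion

We have shown that asymptotic budget balance is compatible with invitation incentives on all networks. Beyond a constant size, one mechanism leaves exactly the worst-case fraction of IDM's revenue that would be unavoidable for this allocation even if the network were public.

Three questions remain open. We do not know whether one mechanism can attain $\varepsilon(G)$ on networks of every size, or even with a moderate $n_0$. We do not know whether the optimal rebates can be computed in polynomial time. Finally, our rules rely on the two-branch structure of the single-item revenue, so several items would need further ideas.
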